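\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]

\theoremstyle{remark}
\newtheorem{case}{Case}

\newcommand{\E}{\mathbb{E}}
\newcommand{\lS}{\mathtt{S}}
\newcommand{\lR}{\mathtt{R}}
\newcommand{\mean}{\operatorname{mean}}

\title{Single Sample Prophet Inequalities for Uniform Matroids in a Fixed Order:\\ the Optimal Item-by-Item Guarantee for Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a gambler who may accept $k$ items and knows one sample from each value distribution. Pashkovich and Sayutina showed that for $k=2$ the best guarantee of a deterministic mechanism is $1/2$. For an arrival order fixed in advance, we give a randomized ordinal mechanism with an explicit guarantee $\gamma_k$, where $\gamma_2=7/12$, $\gamma_3=19/30$, and $\gamma_k\ge 1-1/\sqrt{k+3}$ for all $k$. The mechanism collects a $\gamma_k$ fraction of the prophet's expected gain from each item separately. We show that, for every $k$, no mechanism has a better guarantee of this kind. For $k\le 8$ we obtain $\gamma_k$ in closed form, and show that no ordinal mechanism does better even when only the total gain is compared.
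\end{abstract}

\section{Introduction}

In the single-sample prophet inequality (SSPI) problem for a uniform matroid of rank $k$, there are $n$ items with unknown distributions $X_1,\ldots,X_n$ on the nonnegative reals. The gambler first receives samples $s_i\sim X_i$. Then realizations $r_i\sim X_i$ arrive one at a time, and each is accepted or rejected irrevocably. All $2n$ draws are independent. The gambler may accept at most $k$ items, while the prophet takes the $k$ largest realizations. Throughout the paper \emph{the arrival order is fixed in advance}: it is arbitrary, but does not depend on the draws or on the gambler's coins.

A mechanism has \emph{guarantee $\gamma$} if on every instance its expected gain is at least $\gamma$ times that of the prophet. We also use two stronger requirements. The guarantee holds \emph{item by item} if for every $i$
\[
\E[r_i\mathbf 1\{\text{the gambler accepts }i\}]\ge\gamma\,\E[r_i\mathbf 1\{\text{the prophet accepts }i\}]\,.
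\]
It holds \emph{level by level} if, for every $\tau>0$, the gambler accepts in expectation at least $\gamma$ times as many items of value at least $\tau$ as the prophet. A mechanism is \emph{ordinal} if its behaviour does not change when a strictly increasing function is applied to all values. This includes every mechanism that accesses values only by comparing them.

Our guarantee comes from a recursion. For $\gamma\in[0,1]$ and integers $m,t\ge0$, put $H_\gamma(0,t):=0$ and $H_\gamma(m,0):=\gamma m$. For $m,t\ge1$, put
\begin{equation}\label{eq:H}
H_\gamma(m,t):=\max\Big\{H_\gamma(m-1,t),\ \frac{H_\gamma(m-1,t)+H_\gamma(m,t-1)-(1-\gamma)}{2}\Big\}.
\end{equation}
The number $H_\gamma(k,k)$ is continuous and nondecreasing in $\gamma$. It is zero at $\gamma=0$ and positive at $\gamma=1$. With $c_j:=\binom{2j}{j}/4^j$, define
\[
\gamma_k:=\max\{\gamma: H_\gamma(k,k)=0\}\,,\qquad
\rho_k:=\frac{c_1+\cdots+c_k}{c_0+\cdots+c_{k-1}}\,.
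\]

The mechanism is given in Algorithm~\ref{alg}. It stores one value per item and maintains the law $\pi$ of an imaginary counter. When the counter equals $a$ and is offered $g$ units under a \emph{cap} $\theta$, it moves to
\[
\varphi_\theta(a,g):=\max\{a,\min\{a+g,\theta\}\}\,.
\]
We write $G$ for a geometric variable with $\Pr[G=g]=2^{-g-1}$, $g=0,1,\ldots$, so $\E G=1$. The caps $\theta_1,\ldots,\theta_k\in\{0,\ldots,k\}$ are random, with a law that depends only on $k$ and is constructed in Lemma~\ref{lm:caps}. For $k=2$ we have $\theta_2=2$, while $\theta_1$ equals $1$ with probability $2/3$ and $2$ otherwise. Both the gambler and the prophet resolve ties using independent uniform tie-breakers attached to the values.

\begin{algorithm}
\caption{Randomized ordinal mechanism for rank $k$.}\label{alg}
\begin{algorithmic}[1]
\State Store $v_i:=s_i$ for all $i$. Let $\pi$ be the point mass at $0$. Draw the caps $\theta_1,\ldots,\theta_k$ and an independent uniform $u\in[0,1)$.
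\For{each arriving item $i$}
\State Let $T$ be the $k$-th largest of the $v_j$, $j\ne i$ (let $T:=-\infty$ if $n\le k$).
\State Let $m$ be one plus the number of earlier items $j$ with $v_j>T$.
\State Call this step an \emph{exchange} if $T$ is the stored value of an earlier item and lies between $s_i$ and $r_i$.
\State\label{ln:update} If $r_i>T$, replace $\pi$ by the law of $\varphi_{\theta_m}(a,g)$. Here $a\sim\pi$, and $g$ is $1$ in an exchange and an independent copy of $G$ otherwise.
\State Accept $i$ if and only if line~\ref{ln:update} increased $\lfloor u+\mean(\pi)\rfloor$.
\State In an exchange, set $v_i$ to $s_i$ or $r_i$ by a fair coin. Otherwise set $v_i:=r_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and let the arrival order be fixed in advance. Algorithm~\ref{alg} accepts at most $k$ items, and for every item $i$ and Borel set $B$
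\[
\Pr[r_i\in B,\text{ the gambler accepts }i]=\gamma_k\Pr[r_i\in B,\text{ the prophet accepts }i]\,.
\]
In particular, it has guarantee $\gamma_k$, both item by item and level by level. Moreover, $\gamma_k=\rho_k$ for $k\le8$, and $\gamma_k\ge 1-1/(\sqrt k+1/2)$ for every $k$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Consider any randomized SSPI mechanism for rank $k$, defined for all $n$. It may know $n$ and the arrival order.
\begin{enumerate}
\item[(a)] If it has guarantee $\gamma$ item by item, then $\gamma\le\gamma_k$.
\item[(b)] If it has guarantee $\gamma$ level by level, or if it is ordinal and has guarantee $\gamma$, then $\gamma\le\rho_k$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccccccc}
$k$&1&2&3&4&5&6&7&8\\\hline
$\rho_k$&$\frac12$&$\frac7{12}$&$\frac{19}{30}$&$\frac{187}{280}$&$\frac{437}{630}$&$\frac{1979}{2772}$&$\frac{4387}{6006}$&$\frac{76627}{102960}$\\
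$\approx$&.5000&.5833&.6333&.6679&.6937&.7139&.7304&.7442
\end{tabular}
\caption{The optimal guarantees of ordinal mechanisms in a fixed order.}\label{tab}
\end{table}

Thus, in a fixed order, $\gamma_k$ is the optimal item-by-item guarantee for every rank, and Table~\ref{tab} lists the optimal ordinal guarantees up to rank $8$. The table and the last bound of Theorem~\ref{thm:main} also give $\gamma_k\ge1-1/\sqrt{k+3}$ for all $k$, since $(\sqrt k+1/2)^2\ge k+3$ when $k\ge8$. Algorithm~\ref{alg} need not know the order, and it uses $O(n+k^2)$ comparisons and arithmetic operations per arrival. Its guarantee is ``pointwise'' in the sense of~\cite{caramanis}.

We leave three questions open. For $k\ge9$, we only place the optimal ordinal guarantee in $[\gamma_k,\rho_k]$, where $1-\rho_k\sim\sqrt{\pi}/(2\sqrt k)$. For $k\ge2$, we do not exclude that a mechanism which is not ordinal has a better guarantee for the total gain. Finally, we claim nothing when the order is chosen after the values are drawn.

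\subsection{Previous works}

Rubinstein, Wang and Weinberg~\cite{rww} obtained the optimal guarantee $1/2$ for rank $1$. Our starting point is the theorem of Pashkovich and Sayutina~\cite{ps} that, for rank $2$, using the second largest sample as a threshold has guarantee $1/2$. Their proof is level by level, and they showed that no deterministic mechanism does better, even in a fixed order. Nuti and Westbrook~\cite{nw} proved their conjecture that the $k$-th largest sample has guarantee $1/2$ for all $k$, and also studied static thresholds for large $k$. Azar, Kleinberg and Weinberg~\cite{akw} obtained the asymptotic guarantee $1-O(1/\sqrt k)$. All these mechanisms are ordinal. The analysis in~\cite{ps} allows the order to depend on the values, which ours does not.

Recently, Abdi, Banihashem, Hajiaghayi, Huang, Mittal and Singla~\cite{abdi} obtained the guarantee $1/2$ for every matroid. Their mechanism is ordinal, works item by item, and assumes a fixed order. For an order that may depend on all values and coins, a small constant guarantee for every matroid is given in~\cite{openai}.

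With known distributions, Alaei's ``magician''~\cite{alaei} has guarantee $1-1/\sqrt{k+3}$. Theorem~\ref{thm:main} reaches this fraction of the prophet's gain from one sample. Jiang, Ma and Zhang~\cite{jmz} found the optimal constants for the magician's problem, for example $\approx0.6148$ for $k=2$. Their worst case has Poisson demand. Our results can be viewed as a single-sample counterpart, in which the demand arrives in $k$ geometric batches.

Several of our tools are borrowed. From~\cite{abdi} we take the idea of storing one value per item so that the stored vector keeps its product law, with an invariant that describes the state conditionally on this vector. Their accepted items stay inside the optimum of the stored vector. We drop this requirement and control the law of a counter instead. The caps are calibrated as in~\cite{alaei}, and rounding with one uniform shift is systematic sampling~\cite{madow}. The use of Ramsey's theorem to remove numerical information goes back to~\cite{msm}, and was applied to prophet inequalities in~\cite{cdfs}. Increasing sequences with a random part revealed in advance are used as hard instances for a single choice in~\cite{ccfot}. The two stronger requirements above are analogues of probability and ordinal competitiveness from~\cite{stv}.

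\subsection{Model}\label{sec:model}

We number the items in the order of arrival and write $[n]:=\{1,\ldots,n\}$. To analyse Algorithm~\ref{alg} we condition on the unordered pairs $\{s_i,r_i\}$, including the tie-breakers, as in~\cite{rww,ps}. Item $i$ then has two fixed values $y_i>z_i$, and all $2n$ values are distinct. Independent fair coins decide which value of each item is the sample and which is the realization.

For $w\in\{y_i,z_i\}$, let $p_i(w)$ be the probability that $r_i=w$ and the prophet accepts $i$. Let $q_i(w)$ be the same probability for the gambler. We will show that $q_i(w)=\gamma_kp_i(w)$.

The upper bounds do not use this conditioning. They hold already for independent draws from distributions supported on at most two points.

\subsection{Bad Examples}

In this section we prove Theorem~\ref{thm:upper}. Fix a mechanism. In all our examples there are $N$ items, and item $i$ takes only the values $0$ and $i$. An input is thus described by the set $\mathcal S$ of items with a nonzero sample and the set $\mathcal R$ of items with a nonzero realization.

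Suppose that $i\in\mathcal R$ and $\mathcal S\cap\mathcal R\cap[i]=\emptyset$. The items of $\mathcal S\cup\mathcal R$ that precede $i$ spell a word $W$ in the letters $\lS$ and $\lR$, according to the set they belong to. If exactly $j$ items of $\mathcal S$ come after $i$, we say that $i$ has \emph{type} $(W,j)$. We first show that on a suitable set of items only the type matters.

\begin{lemma}\label{lm:ramsey}
There is a function $f$ from types to $[0,1]$ with the following property. For all $n$ and $\eta>0$ there are $N$ and $I\subseteq[N]$ with $|I|=n$ such that, whenever $\mathcal S,\mathcal R\subseteq I$, each item of type $(W,j)$ is accepted with probability within $\eta$ of $f(W,j)$.
\end{lemma}

\begin{proof}
For fixed $N$, the probability of accepting $i$ depends only on $i$, $\mathcal S$ and $\mathcal R\cap[i]$. These are determined by the type $(W,j)$ and the set $J=\mathcal S\cup(\mathcal R\cap[i])$, which has size $|W|+1+j$. Colour each $J\subseteq[N]$ of size at most $n$ by the list of these probabilities over all types with $|W|+1+j=|J|$, rounded down to multiples of $1/n$.

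The number of colours is bounded independently of $N$. By Ramsey's theorem, for large $N$ there is a set $I_n$ of size $n$ whose subsets of equal size have equal colours. These colours define $f_n(W,j)$ for $|W|+1+j\le n$. There are countably many types, so a subsequence of the $f_n$ converges pointwise to a function $f$. Given $n$ and $\eta$, take any $n$ items of $I_{n'}$, with $n'$ far enough in this subsequence.
\end{proof}

Let $|V|_{\lS}$ be the number of letters $\lS$ in a word $V$. Define the \emph{load}
\[
\ell(W,j):=\sum_{W=V\lR V'}f\big(V,\,j+|V'|_{\lS}\big)\,,
\]
where the sum is over the occurrences of $\lR$ in $W$. By Lemma~\ref{lm:ramsey}, applied to inputs that spell $W\lS^j$, the load is a limit of expected numbers of accepted nonzero items. Hence $0\le\ell(W,j)\le k$. By definition,
\begin{equation}\label{eq:append}
\ell(W\lS,j)=\ell(W,j+1)\,,\qquad \ell(W\lR,j)=\ell(W,j)+f(W,j)\,.
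\end{equation}

Let $W_\lambda$ be a word of independent uniform letters whose length is Poisson with mean $\lambda$. Appending one uniform letter to $W_\lambda$ changes its law by $o(1)$ in total variation as $\lambda\to\infty$. Indeed, the Poisson law is unimodal, so its distance from its shift by one equals its largest point mass.

By compactness and a diagonal argument, there is a sequence $\lambda\to\infty$ along which, for every $j\ge0$, the pair $(\ell(W_\lambda,j),f(W_\lambda,j))$ converges in law to a pair $(\ell_j,f_j)$. We have $\ell_j\ge0$, $0\le f_j\le1$ and $\ell_j+f_j\le k$. Appending a uniform letter and using~\eqref{eq:append}, we get for every continuous $\psi$
\begin{equation}\label{eq:balance}
2\,\E\psi(\ell_j)=\E\psi(\ell_{j+1})+\E\psi(\ell_j+f_j)\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Fix $j<k$ and $\lambda>0$. For large $n$, take a set $I$ of size $n+1+j$ from Lemma~\ref{lm:ramsey} with $\eta=1/n$. Items outside $I$ are always zero. Each of the first $n$ items of $I$ is nonzero with probability $\lambda/(2n)$. The next item $i$ is nonzero with probability $1/n$, and the last $j$ items are always nonzero.

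The prophet accepts $i$ whenever $r_i>0$. So, conditionally on $r_i>0$, the gambler accepts $i$ with probability at least $\gamma$. Under this conditioning, $i$ has a type with probability $1-o(1)$ as $n\to\infty$, and this type converges in total variation to $(W_\lambda,j)$. Therefore $\E f(W_\lambda,j)\ge\gamma$, and so
\[
\E f_j\ge\gamma\qquad\text{for } j=0,\ldots,k-1\,.
\]

Put $h(m,t):=\E(\ell_{k-m}-t)^+$ for $0\le m,t\le k$. Clearly $h(0,t)\ge0$. Taking $\psi(x)=x$ in~\eqref{eq:balance} gives $\E\ell_j=\E\ell_{j+1}+\E f_j$, so $h(m,0)\ge\gamma m$. Now let $m,t\ge1$, and take $j=k-m$ and $\psi(x)=(x-t)^+$. The quantity $(\ell_j+f_j-t)^+$ is at least $(\ell_j-t)^+$, and also at least $(\ell_j+1-t)^+-(1-f_j)$. Thus~\eqref{eq:balance} gives
\[
h(m,t)\ge h(m-1,t)\,,\qquad 2h(m,t)\ge h(m-1,t)+h(m,t-1)-(1-\gamma)\,.
\]
Induction on $m+t$ shows that $h\ge H_\gamma$. Since $\ell_0\le k$, we have $h(k,k)=0$. Hence $H_\gamma(k,k)=0$, that is, $\gamma\le\gamma_k$.
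\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
An ordinal mechanism with guarantee $\gamma$ has this guarantee level by level on finitely supported instances. To see this, apply $x\mapsto\mathbf 1\{x\ge\tau\}+\eta x$ to all values and let $\eta\to0$. So we may assume the level-by-level guarantee on such instances. The following two claims then give $\gamma\le\rho_k$.

\begin{claim}\label{cl:demand}
We have $\sum_{j\ge0}c_j\,\E f_j\ge\gamma\,(c_0+\cdots+c_{k-1})$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:demand}]
Fix $\lambda,\nu>0$. For large $n$, take a set $I$ of size $2n$ from Lemma~\ref{lm:ramsey} with $\eta=1/n^2$. Items in the first half of $I$ are nonzero with probability $\lambda/(2n)$, and items in the second half with probability $\nu/n$. All other items are zero. Let $\tau$ be the smallest index in the second half.

As $n\to\infty$, the sets $\mathcal S$ and $\mathcal R$ are disjoint with probability $1-o(1)$. The words spelled by the two halves converge in total variation to $W_\lambda$ and an independent copy $W'$ of $W_{2\nu}$. Both $|W'|_{\lS}$ and $|W'|_{\lR}$ are distributed as a Poisson variable $P_\nu$ with mean $\nu$. Numbers of accepted items and loads are bounded by $k$, so the guarantee at level $\tau$ passes to the limit:
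\begin{equation}\label{eq:level}
\E\sum_{W'=V\lR V'}f\big(W_\lambda V,|V'|_{\lS}\big)\ge\gamma\,\E\min\{k,P_\nu\}=\gamma\sum_{j<k}\Pr[P_\nu>j]\,.
\end{equation}

Condition on the length of $W'$ and fix a position in it. The prefix $V$ before this position is a uniform word of fixed length, independent of the remaining letters. So $\E f(W_\lambda V,j)\to\E f_j$ along our sequence of $\lambda$. The probability that the position holds $\lR$ and is followed by exactly $j$ letters $\lS$ equals the probability that it holds the $(j+1)$-st letter $\lS$ from the end. Summing over the positions and applying bounded convergence to the random length, we obtain from~\eqref{eq:level}
\[
\sum_{j\ge0}\Pr[P_\nu>j]\,\E f_j\ge\gamma\sum_{j<k}\Pr[P_\nu>j]\,.
\]
For $x\in(0,1)$, average this over an exponential $\nu$ with mean $x/(1-x)$. This replaces $\Pr[P_\nu>j]$ by $x^{j+1}$, and so $\sum_{j\ge0}x^j\,\E f_j\ge\gamma\sum_{j<k}x^j$. Finally, put $x=\sin^2\omega$ and average over $\omega\in(0,\pi/2)$. By Wallis' integral, the average of $x^j$ is $c_j$.
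\end{proof}

\begin{claim}\label{cl:supply}
We have $\sum_{j\ge0}c_j\,\E f_j\le c_1+\cdots+c_k$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:supply}]
For integers $j,t\ge0$ let
\[
\Delta_j(t):=\begin{cases}
c_t&\quad\text{if } t\le j\,,\\
\binom{j+t}{j}/2^{j+t}&\quad\text{if } t\ge j\,.
\end{cases}
\]
The formulas agree at $t=j$, and $\Delta_j(t)$ is positive and decreasing in $t$. Let $U_j$ be the continuous function with $U_j(0)=0$ and slope $\Delta_j(t)$ on $[t-1,t]$ for each $t\ge1$. Put $U_{-1}:=0$. We show that for $b\ge0$
\begin{equation}\label{eq:bellman}
\max_{0\le x\le\min\{1,b\}}\big(c_jx+U_j(b-x)\big)=2U_j(b)-U_{j-1}(b)\,.
\end{equation}
The slope of $U_j$ is at least $c_j$ to the left of $j$ and at most $c_j$ to the right. So the maximum is attained at $x=\min\{1,(b-j)^+\}$. On $[t-1,t]$ the left side therefore has slope $c_t$ if $t\le j$, and slope $\Delta_j(t-1)$ if $t>j$. The right side has the same slopes. For $1\le t\le j$ this holds because $\Delta_{j-1}(t)=c_t$, where for $t=j$ we use $\binom{2j}{j}=2\binom{2j-1}{j-1}$. For $t>j$ it is Pascal's rule. Both sides vanish at $b=0$, which proves~\eqref{eq:bellman}.

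Apply~\eqref{eq:bellman} with $b=k-\ell_j$ and $x=f_j$, and then~\eqref{eq:balance} with $\psi(x)=U_j(k-x)$:
\begin{align*}
c_j\,\E f_j&\le2\,\E U_j(k-\ell_j)-\E U_j(k-\ell_j-f_j)-\E U_{j-1}(k-\ell_j)\\
&=\E U_j(k-\ell_{j+1})-\E U_{j-1}(k-\ell_j)\,.
\end{align*}
The right side telescopes. So for every $M\ge k$ we get $\sum_{j\le M}c_j\,\E f_j\le U_M(k)=c_1+\cdots+c_k$.
\end{proof}

This completes the proof of Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Expected Gain of Prophet}

We return to the model of Section~\ref{sec:model}, and express $p_i(w)$ through a threshold of the kind used in Algorithm~\ref{alg}.

\begin{lemma}\label{lm:prophet}
Fix $i$, and let $v_j$, $j\ne i$, be independent and uniform on $\{y_j,z_j\}$. Let $T$ be the $k$-th largest of them, with $T=-\infty$ if $n\le k$. Then $p_i(w)=\frac12\Pr[w>T]$ for $w\in\{y_i,z_i\}$.
\end{lemma}

\begin{proof}
The prophet accepts $i$ exactly when fewer than $k$ other realizations exceed $r_i$. The other realizations are independent of $r_i$ and have the same law as $(v_j)_{j\ne i}$. Finally, $\Pr[r_i=w]=1/2$.
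\end{proof}

\subsection{Expected Gain of Gambler}

We first choose the caps. Let $G_1,\ldots,G_k$ be independent copies of $G$, independent of the caps, and define
\[
A_0:=0\,,\qquad A_m:=\varphi_{\theta_m}(A_{m-1},G_m)\quad\text{for } m=1,\ldots,k\,.
\]

\begin{lemma}\label{lm:caps}
There are independent random caps $\theta_1,\ldots,\theta_k\in\{0,\ldots,k\}$ such that $\E A_m=\gamma_km$ for $m=0,\ldots,k$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_k<1$. We choose the caps one after another, for now without an upper bound on them. Suppose that $\theta_1,\ldots,\theta_{m-1}$ are chosen. The expected increment $\E\varphi_\theta(A_{m-1},G_m)-\E A_{m-1}$ is nondecreasing in the integer $\theta$. It equals $0$ at $\theta=0$ and tends to $\E G=1$. So there are an integer $j_m\ge0$ and an independent random $\theta_m\in\{j_m,j_m+1\}$ for which the expected increment is exactly $\gamma$.

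It remains to bound the caps. Put $h(m,t):=\E(A_m-t)^+$, so that $h(0,t)=0$ and $h(m,0)=\gamma m$. Let $m,t\ge1$. If $t>j_m$, then $\theta_m\le t$ and hence $h(m,t)=h(m-1,t)$.

If $t\le j_m$, then $(t'-A_m)^+=(t'-A_{m-1}-G_m)^+$ for $t'\in\{t-1,t\}$. With probability $1/2$ we have $G_m=0$, and otherwise $G_m-1$ is distributed as $G$. Therefore
\[
2\,\E(t-A_m)^+=\E(t-A_{m-1})^++\E(t-1-A_m)^+\,.
\]
Since $\E(t-A_m)^+=h(m,t)+t-\gamma m$, this says that
\[
2h(m,t)=h(m-1,t)+h(m,t-1)-(1-\gamma)\,.
\]
Comparing both cases with~\eqref{eq:H}, we get $h\le H_\gamma$ by induction on $m+t$. In particular $h(k,k)=0$, so $A_k\le k$ almost surely. If some cap exceeded $k$ with positive probability, then so would $A_k$, because $G$ is unbounded.
\end{proof}

\begin{lemma}\label{lm:gambler}
With the caps from Lemma~\ref{lm:caps}, Algorithm~\ref{alg} accepts at most $k$ items, and $q_i(w)=\gamma_kp_i(w)$ for all $i$ and $w\in\{y_i,z_i\}$.
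\end{lemma}

\begin{proof}
At most $k-1$ stored values $v_j$, $j\neq i$, exceed $T$, so the index $m$ always lies in $[k]$. The law $\pi$ stays supported on $\{0,\ldots,k\}$ and its mean never decreases. Hence the integer $\lfloor u+\mean(\pi)\rfloor$, which starts at $0$, increases at most $k$ times.

For the analysis we run an actual counter $a$ alongside the mechanism. It starts at $0$, and whenever line~\ref{ln:update} updates $\pi$ it moves to $\varphi_{\theta_m}(a,g)$, where $g=1$ in an exchange and $g$ is a fresh copy of $G$ otherwise. Let $D_i$ be its increment in step $i$. The mechanism never uses this counter.

Conditionally on the samples, the realizations, the caps and the exchange coins, the counter has law $\pi$ at all times. So the increase $x_i$ of $\mean(\pi)$ in step $i$ is the conditional expectation of $D_i$. Since $0\le D_i\le g$ in an update and $\E g=1$, we have $x_i\in[0,1]$. The evolution of $\pi$ does not depend on $u$, so item $i$ is accepted with conditional probability exactly $x_i$. Thus
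\begin{equation}\label{eq:round}
q_i(w)=\E\big[D_i\mathbf 1\{r_i=w\}\big]\,.
\end{equation}

Now condition on the caps only. Let $\mu_m$ be the resulting law of $A_m$, and let $\alpha_m:=\mean(\mu_m)-\mean(\mu_{m-1})$. Let $\mu_m^+$ be the law of $\varphi_{\theta_m}(A_m,1)$. We have $\varphi_\theta(a,0)=a$ and $\varphi_\theta(a,g+1)=\varphi_\theta(\varphi_\theta(a,g),1)$. Splitting on whether $G_m=0$ therefore gives
\begin{equation}\label{eq:memoryless}
\mu_m=\tfrac12\mu_{m-1}+\tfrac12\mu_m^+\,,\quad\text{and so}\quad \mean(\mu_m^+)-\mean(\mu_m)=\alpha_m\,.
\end{equation}

Let $M_i(v)$ be the number of items $j\le i$ for which $v_j$ is among the $\min\{k,n\}$ largest entries of $v$. We prove the following invariant by induction on $i$.
\begin{quote}
After step $i$, the stored vector $v$ is uniform on $\prod_j\{y_j,z_j\}$, and conditionally on $v$ the counter has law $\mu_{M_i(v)}$.
\end{quote}
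The invariant holds for $i=0$, when $v=s$ and $a=0$.

Consider step $i$, and condition on the stored values $(v_j)_{j\ne i}$, which this step leaves unchanged. They determine $T$ and $m$. Put $e=1$ if $T$ is the stored value of an earlier item, and $e=0$ otherwise. By the definition of $M_i$,
\begin{align*}
M_{i-1}(v)&=m-1\,,&M_i(v)&=m&&\text{if } v_i>T\,,\\
M_{i-1}(v)&=m-1+e\,,&M_i(v)&=m-1+e&&\text{if } v_i<T\,.
\end{align*}
Before the step, $v_i=s_i$ is uniform on $\{y_i,z_i\}$ and $r_i$ is the other value. So $v_i$ is uniform after the step as well. To find the law of the counter, we consider the position of $T$.

\begin{case}
$T>y_i$. The counter does not move. For either value of $r_i$ it has law $\mu_{m-1+e}$, as required.
\end{case}

\begin{case}
$T<z_i$. For either value of $r_i$, the counter starts with law $\mu_{m-1}$ and is offered $G$ units. It ends with law $\mu_m$, as required, and its expected increment is $\alpha_m$.
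\end{case}

\begin{case}
$z_i<T<y_i$ and $e=0$. For either value of $r_i$, the counter starts with law $\mu_{m-1}$. If $r_i=z_i$, it keeps this law and $z_i$ is stored. If $r_i=y_i$, it moves to the law $\mu_m$ with expected increment $\alpha_m$, and $y_i$ is stored. Both outcomes agree with the invariant.
\end{case}

\begin{case}
$z_i<T<y_i$ and $e=1$. This is an exchange. If $r_i=z_i$, then $s_i=y_i$, so the counter has law $\mu_{m-1}$ and does not move. If $r_i=y_i$, then $s_i=z_i$, so the counter starts with law $\mu_m$. It is offered one unit and ends with law $\mu_m^+$. By~\eqref{eq:memoryless}, its expected increment is then $\alpha_m$.

The two outcomes are equally likely, so by~\eqref{eq:memoryless} the new counter has law $\mu_m$. The fresh coin makes the new $v_i$ independent of the counter. Hence the counter has law $\mu_m$ given either value of $v_i$, as required.
\end{case}

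This proves the invariant. The four cases also show that, conditionally on the caps, on $(v_j)_{j\ne i}$ and on $r_i=w$, the expectation of $D_i$ is $\alpha_m\mathbf 1\{w>T\}$.

The law of $((v_j)_{j\ne i},r_i)$ is uniform whatever the caps are. So $(T,m,r_i)$ is independent of the caps. By Lemma~\ref{lm:caps}, each of $\alpha_1,\ldots,\alpha_k$ averages to $\gamma_k$ over the caps. Now~\eqref{eq:round} and Lemma~\ref{lm:prophet} give $q_i(w)=\gamma_k\cdot\frac12\Pr[w>T]=\gamma_kp_i(w)$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lm:gambler} gives feasibility. Averaging the identity $q_i(w)=\gamma_kp_i(w)$ over the pairs of values gives the identity in the theorem. It remains to evaluate $\gamma_k$.

Fix $\gamma$ and put $\delta:=1-\gamma$. Call a function $F$ on $\{0,\ldots,k\}^2$ a \emph{majorant} if $F(0,t)\ge0$, $F(m,0)\ge\gamma m$, and for $m,t\ge1$
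\begin{align}
F(m,t)&\ge F(m-1,t)\,,\label{eq:maj1}\\
2F(m,t)&\ge F(m-1,t)+F(m,t-1)-\delta\,.\label{eq:maj2}
\end{align}
By induction, every majorant is at least $H_\gamma$. So a majorant with $F(k,k)=0$ shows that $\gamma_k\ge\gamma$.

\begin{claim}\label{cl:small}
If $k\le8$, then $\gamma_k=\rho_k$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:small}]
Theorem~\ref{thm:upper}(b), applied to Algorithm~\ref{alg}, gives $\gamma_k\le\rho_k$. For the converse take $\gamma=\rho_k$. By Table~\ref{tab}, we have $\delta\ge1/4$ and $\gamma\ge\rho_m$ for $1\le m\le k$. Define $F(m,0):=\gamma m$ and $F(m,t):=0$ for $t>m$. For $1\le t\le m$, define $F(m,t)$ by equality in~\eqref{eq:maj2}.

We compute $F(m,m)$ for $m\ge1$. The function $L(m,t):=F(m,t)+t-\gamma m$ vanishes at $t=0$, and it satisfies $2L(m,t)=L(m-1,t)+L(m,t-1)$ for $1\le t\le m$. Start a walk at $(m,m)$ that decreases a uniformly chosen coordinate by one at each step. Stop when the second coordinate is zero or exceeds the first. Then $L(m,m)$ is the expected value of $L$ at the stopping point.

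For $0\le i<m$, the walk stops at $(m-i-1,m-i)$ with the probability that a simple random walk from $0$ first visits $1$ at time $2i+1$. This probability is $\frac1{i+1}\binom{2i}{i}2^{-2i-1}=c_i-c_{i+1}$. With $C_m:=c_0+\cdots+c_{m-1}$, we obtain
\[
L(m,m)=\sum_{i=0}^{m-1}(c_i-c_{i+1})\big(1+\delta(m-i-1)\big)=1-c_m+\delta(m-C_m)\,,
\]
and therefore
\begin{equation}\label{eq:diag}
F(m,m)=1-c_m-\delta C_m=C_m(\gamma-\rho_m)\,.
\end{equation}
In particular, $F(m,m)\ge0$ for $m\le k$, and $F(k,k)=0$.

We check~\eqref{eq:maj1}. The difference $d(m,t):=F(m,t)-F(m-1,t)$ equals $\gamma$ for $t=0$, equals $F(m,m)\ge0$ for $t=m$, and vanishes for $t>m$. For $1\le t<m$ it is the average of $d(m-1,t)$ and $d(m,t-1)$. So it is nonnegative by induction.

Inequality~\eqref{eq:maj2} is immediate unless $t=m+1$, where it reads $F(m,m)\le\delta$. By~\eqref{eq:diag} and $\delta\ge1/4$, it suffices to show that $4c_m+C_m\ge3$. This holds with equality for $m=1$. From $m$ to $m+1$ the left side changes by $4c_{m+1}-3c_m$, which is nonnegative since $c_{m+1}/c_m=(2m+1)/(2m+2)\ge3/4$. Thus $F$ is a majorant.
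\end{proof}

\begin{claim}\label{cl:large}
For every $k$, we have $\gamma_k\ge1-1/(\sqrt k+1/2)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:large}]
Take $\delta=1/(\sqrt k+1/2)$, $x_0=\delta k$ and $\varepsilon=1/x_0$. Then $1-\delta/2=\delta\sqrt k$, so $\varepsilon(1-\delta/2)^2=\delta$. Using $\cosh x\le \exp(x^2/2)$, we get
\[
\exp(\varepsilon\gamma)+\exp(-\varepsilon)=2\exp(-\varepsilon\delta/2)\cosh\big(\varepsilon(1-\delta/2)\big)\le2\,.
\]
Let $\Psi(x):=x$ for $x\ge x_0$, and $\Psi(x):=x_0\exp(\varepsilon(x-x_0))$ for $x\le x_0$. Then $\Psi(x)\ge\max\{x,0\}$ and $\Psi'(x)=\min\{1,\exp(\varepsilon(x-x_0))\}$. For $b\ge0$ we have $\Psi'(x+b)\le\exp(\varepsilon b)\Psi'(x)$ and $\Psi'(x-b)\ge\exp(-\varepsilon b)\Psi'(x)$. Integrating the first bound over $[0,\gamma]$ and the second over $[0,1]$ gives
\begin{equation}\label{eq:psi}
\Psi(x+\gamma)+\Psi(x-1)-2\Psi(x)\le\frac{\Psi'(x)}{\varepsilon}\big(\exp(\varepsilon\gamma)+\exp(-\varepsilon)-2\big)\le0\,.
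\end{equation}
Put $F(m,t):=\Psi(t-\gamma m)-(t-\gamma m)$. The two boundary conditions follow from $\Psi(x)\ge\max\{x,0\}$. Inequality~\eqref{eq:maj1} follows from $\Psi'\le1$, and~\eqref{eq:maj2} is~\eqref{eq:psi} at $x=t-\gamma m$. So $F$ is a majorant, and $F(k,k)=\Psi(x_0)-x_0=0$.
\end{proof}

The two claims complete the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abdi}
H.~Abdi, K.~Banihashem, M.~Hajiaghayi, Z.~Huang, D.~Mittal, and S.~Singla.
As easy as rank one: Optimal algorithms for matroid secretary and single-sample matroid prophet.
arXiv:2611.08869, 2026.

\bibitem{alaei}
S.~Alaei.
Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers.
\emph{SIAM Journal on Computing}, 43(2), 2014.

\bibitem{akw}
P.~D. Azar, R.~Kleinberg, and S.~M. Weinberg.
Prophet inequalities with limited information.
In \emph{SODA}, 2014.

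\bibitem{caramanis}
C.~Caramanis, P.~D\"utting, M.~Faw, F.~Fusco, P.~Lazos, S.~Leonardi, O.~Papadigenopoulos, E.~Pountourakis, and R.~Reiffenh\"auser.
Single-sample prophet inequalities via greedy-ordered selection.
In \emph{SODA}, 2022.

\bibitem{ccfot}
J.~Correa, A.~Cristi, L.~Feuilloley, T.~Oosterwijk, and A.~Tsigonias-Dimitriadis.
The secretary problem with independent sampling.
arXiv:2011.07869, 2020.

\bibitem{cdfs}
J.~Correa, P.~D\"utting, F.~Fischer, and K.~Schewior.
Prophet inequalities for i.i.d.\ random variables from an unknown distribution.
In \emph{EC}, 2019.

\bibitem{jmz}
J.~Jiang, W.~Ma, and J.~Zhang.
Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack.
In \emph{SODA}, 2022. arXiv:2107.02058.

\bibitem{madow}
W.~G. Madow.
On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics}, 20(3), 1949.

\bibitem{msm}
S.~Moran, M.~Snir, and U.~Manber.
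Applications of Ramsey's theorem to decision tree complexity.
\emph{Journal of the ACM}, 32(4), 1985.

\bibitem{nw}
P.~Nuti and P.~Westbrook.
Static pricing for single sample multi-unit prophet inequalities.
arXiv:2409.07719, 2024.

\bibitem{openai}
OpenAI.
One sample suffices for matroid prophet inequalities against an almighty adversary.
Preprint, github.com/openai/math, 2026.

\bibitem{ps}
K.~Pashkovich and A.~Sayutina.
Single sample prophet inequality for uniform matroids of rank~2.
arXiv:2306.17716, 2023.

\bibitem{rww}
A.~Rubinstein, J.~Z. Wang, and S.~M. Weinberg.
Optimal single-choice prophet inequalities from samples.
In \emph{ITCS}, 2020.

\bibitem{stv}
J.~A. Soto, A.~Turkieltaub, and V.~Verdugo.
Strong algorithms for the ordinal matroid secretary problem.
In \emph{SODA}, 2018.

\end{thebibliography}
\end{document}
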